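# Nearly state-independent sample complexity of fermionic shadows for low-degree observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadow experiments are budgeted for the least favourable input state, whereas the variance that is easy to calculate is that of the maximally mixed state. We ask how far apart these can be for fermionic (matchgate) shadows on $n$ modes. For homogeneous observables of Majorana degree $2k$, with $1\le k\le n/4$, the largest ratio of the two second moments is $\Theta(\log(k+1))$, uniformly in $n$. For fixed $k$ and all sufficiently large $n$ we find this ratio exactly. It tends to $3/2$, $41/24$ and $147/80$ for $k=1,2,3$. For traceless even observables of degree at most $2K$, the ratio is $\Theta(K)$ for all $1\le K\le n$. We also prove a lower bound that holds in every state. For the energy per mode of an open 50-site Hubbard chain with $t=1$ and $V=4$, the variance always lies between 46 and 141, where the recent operator-norm bound gives 6542.

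## I. Introduction

The usefulness of a quantum simulation depends on how many shots it takes to read out the answer. Classical shadows [1] reduce this cost by reusing one set of randomised measurements for many observables. For fermions, the natural measurements come from random matchgate circuits [2–4]. The second moment of the resulting estimators is known exactly [3, 4], but the formula involves high-order correlation functions of the unknown state. Planning an experiment therefore requires bounds that depend on the observable alone.

West, Chang, Coffman, Larocca and Cerezo [5] recently showed that a homogeneous observable $O$ of Majorana degree $2k$ has variance $\mathcal O(n^k\|O\|_\infty^2)$. A single Majorana monomial attains this order. However, a monomial has the same second moment in every state, so this example says nothing about the role of the state. This suggests a different question: *for a given observable, how much harder than the maximally mixed state can any other state be?*

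The maximally mixed value is widely used as a proxy, under the name of the locally scrambled shadow norm [7, 8]. Its reliability depends on the protocol. For global Clifford shadows and traceless observables, the worst-case second moment exceeds it by at most a factor of three [1]. For local Clifford shadows, the factor is already $(n+2)/3$ for $\sum_jZ_j$. For matchgates, the general bound of Ref. [6] gives $2^n$, and the bound of Ref. [5] leaves room for a factor of order $\binom nk$. A constant factor for number-conserving quadratic observables is implicit in Table I of Ref. [9]. We are not aware of a general bound of this kind for interacting Hamiltonians.

Here we show that at every fixed degree the factor is bounded independently of $n$, and we find its limiting value. For homogeneous observables of fixed degree, no state is much easier than the maximally mixed state either, once $n$ is large. The variance is then determined, up to a small constant, by the Euclidean norm of the Majorana coefficients. Compared with Ref. [5], this saves a factor of up to order $n^k$.

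## II. Preliminaries

Let $\gamma_1,\dots,\gamma_{2n}$ be the Jordan–Wigner Majorana operators, so that $Z_j=-\mathrm i\gamma_{2j-1}\gamma_{2j}$. For $S=\{s_1<\dots<s_l\}\subseteq[2n]$, put $\Gamma_S=(-\mathrm i)^{l(l-1)/2}\gamma_{s_1}\cdots\gamma_{s_l}$. Let $\mathcal L_{2k}$ be the real span of the $\Gamma_S$ with $|S|=2k$, and let $\Pi=\Gamma_{[2n]}$ be the parity operator. We expand an even observable as $O=\sum_Sc_S\Gamma_S=\sum_kO_{2k}$, with $O_{2k}\in\mathcal L_{2k}$.

In each shot one applies a uniformly random matchgate $U$ to the state $\rho$ and measures in the computational basis. The outcome $z$ gives the unbiased estimate

$$\hat o=\sum_ka_{n,k}^{-1}\langle z|UO_{2k}U^\dagger|z\rangle,\qquad a_{n,k}=\binom nk\Big/\binom{2n}{2k}.$$

Write $a_S=a_{n,|S|/2}$. For both Haar-random and Clifford matchgates, the second moment is [3; 4, Theorem 3]

$$\mathbb E_\rho[\hat o^2]=\sum_{S,T}\frac{p_{S,T}}{a_Sa_T}\,c_Sc_T\operatorname{Tr}(\rho\Gamma_S\Gamma_T).\tag{1}$$

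Here $p_{S,T}$ is the probability that $S$ and $T$ are both unions of edges of a uniformly random perfect matching of $[2n]$. If the four cells of the Venn diagram of $S$ and $T$ have sizes $2n_1,\dots,2n_4$, then $p_{S,T}=\prod_l(2n_l-1)!!/(2n-1)!!$. If their sizes are odd, then $p_{S,T}=0$.

We compare the two norms

$$\|O\|_{\rm sh}^2=\max_\rho\mathbb E_\rho[\hat o^2],\qquad\|O\|_{\rm av}^2=\mathbb E_{\mathbb 1/2^n}[\hat o^2]=\sum_S\frac{c_S^2}{a_S}.$$

Let $R_{n,k}$ be the maximum of $\|O\|_{\rm sh}^2/\|O\|_{\rm av}^2$ over nonzero $O\in\mathcal L_{2k}$. Let $R_{n,\le K}$ be the same maximum over $\mathcal L_2\oplus\dots\oplus\mathcal L_{2K}$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, and logarithms are natural. We write $u_r=4^{-r}\binom{2r}r$, and recall that $u_r\asymp(r+1)^{-1/2}$.

## III. Results

The constant that governs homogeneous observables is

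$$\Lambda_{n,k}=\sum_{r=0}^k\frac{\binom kr^2\binom{n-k}r^2}{\binom{2k}{2r}\binom{2n-2k}{2r}}=\sum_{r=0}^ku_r^2\,\frac{u_{k-r}\,u_{n-k-r}}{u_k\,u_{n-k}}.\tag{2}$$

It satisfies $\Lambda_{n,k}\asymp\log(k+1)$ for all $1\le k\le n/2$. Its limit as $n\to\infty$ is $\frac1\pi\log k+\mathcal O(1)$, and equals $3/2$, $41/24$ and $147/80$ for $k=1,2,3$ (see Appendix A).

**Theorem 1.** *Let $1\le k\le n/2$ and $O\in\mathcal L_{2k}$. For every state $\rho$,*

$$\frac{n-3k+1}{n-2k+1}\,\|O\|_{\rm av}^2\le\operatorname{Var}_\rho[\hat o]\le\|O\|_{\rm sh}^2\le\Lambda_{n,k}\sqrt{\frac{2n-2k+1}{2n-4k+1}}\;\|O\|_{\rm av}^2.\tag{3}$$

*Moreover $R_{n,k}\ge\Lambda_{n,k}$, and for each fixed $k$ equality holds for all sufficiently large $n$.*

The bound of Ref. [5] is $\frac32a_{n,k}^{-1}\|O\|_\infty^2$. Theorem 1 replaces $\|O\|_\infty^2$ by $2^{-n}\operatorname{Tr}O^2$, at the price of a larger prefactor. The latter quantity is never larger than the former, and for the sum of all weight-$k$ products of the $Z_j$ it is smaller by a factor $\binom nk$. The bound of Ref. [5] remains the better one when $O^2$ is close to a multiple of the identity.

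Complete proofs are in the appendices. The main idea is as follows.

*Proof of Theorem 1 (sketch).* Normalise $\sum_Sc_S^2=1$, and set $X_{S,T}=c_Sc_T\operatorname{Re}\operatorname{Tr}(\rho\Gamma_S\Gamma_T)$. By Eq. (1), the ratio to be bounded is $\operatorname{Tr}(qX)$, where $q_{S,T}=p_{S,T}/a_{n,k}$ is the kernel studied in Ref. [5].

The matrix $X$ is positive semidefinite with trace one. This alone is not enough, since the largest eigenvalue of $q$ is $\binom nk$. But $X_{S,T}$ vanishes when $\Gamma_S$ and $\Gamma_T$ anticommute, which happens when the distance $|S\setminus T|$ is odd. We may therefore change $q$ freely at odd distances. This relaxation is borrowed from the Lovász-number bounds of Hastings and O'Donnell [10] and of Refs. [11, 12], where the all-ones matrix plays the part of $q$.

To choose the new entries, we use the commutator $C=[A,D]$. Here $A$ multiplies by the adjacency matrix of the Johnson graph, and $D$ multiplies each entry by its distance. The operator $C$ is tridiagonal with zero diagonal both in the distance basis and in the eigenvalue basis, and its kernel is spanned by $q$. Hence the equation $Cg=\Lambda_{n,k}\mathbb 1-q$ has a solution $g$ supported on odd distances. The eigenvalues of $g$ obey two first-order recurrences. These show that subtracting a suitable multiple of $g$ from $q$ brings every eigenvalue down to at most the constant in Eq. (3). ∎

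The square root in Eq. (3) becomes large near the middle degree $2k=n$. This reflects a real change of behaviour.

**Theorem 2.** *Let $1\le k\le n/2$ and $x=n/(n-2k+1)$. Then*

$$\log(k+1)+\sqrt x\ \lesssim\ R_{n,k}\ \lesssim\ \sqrt x\,\frac{\log(k+1)}{\log(2x)}.$$

*In particular, for fixed $\epsilon>0$, we have $R_{n,k}=\Theta(\log(k+1))$ when $k\le(\frac12-\epsilon)n$, and $R_{n,k}=\Theta(\sqrt x)$ when $n-2k\le n^{1-\epsilon}$.*

Physical Hamiltonians usually combine several degrees. The triangle inequality then gives $R_{n,\le K}\lesssim K\log(K+1)$. The next theorem removes the logarithm and shows that the linear factor is necessary.

**Theorem 3.** *For all $1\le K\le n$ we have $R_{n,\le K}\asymp K$. For fixed $K$, the limit of $R_{n,\le K}$ as $n\to\infty$ is the largest eigenvalue of the matrix*

$$G_{kl}=\frac1{\sqrt{u_ku_l}}\sum_{s=0}^{\min(k,l)}u_s\,u_{k-s}\,u_{l-s},\qquad1\le k,l\le K.$$

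For Hamiltonians with one- and two-body terms, this limit is $(77+\sqrt{2377})/48\approx2.62$.

## IV. Application to the Hubbard model

We use the benchmark of Ref. [5], an open Hubbard chain with $L$ sites and $n=2L$ modes:

$$H=-t\sum_{j=1}^{L-1}\sum_{\sigma=\uparrow,\downarrow}\big(c_{j\sigma}^\dagger c_{j+1,\sigma}+\text{h.c.}\big)+V\sum_{j=1}^L\big(n_{j\uparrow}-\tfrac12\big)\big(n_{j\downarrow}-\tfrac12\big).$$

The hopping term consists of $4(L-1)$ quadratic monomials with coefficients $\pm t/2$. The interaction consists of $L$ quartic monomials with coefficients $\pm V/4$. For the energy per mode, $h=H/n=h_2+h_4$, this gives

$$\|h_2\|_{\rm av}^2=\frac{(2n-1)(L-1)t^2}{n^2},\qquad\|h_4\|_{\rm av}^2=\frac{(2n-1)(2n-3)LV^2}{48n^2}.$$

For $L=50$, $t=1$ and $V=4$, these are $0.9751$ and about $65.34$. The upper constants in Eq. (3) are below $1.5102$ for $k=1$ and $1.7316$ for $k=2$. The lower constant for $k=2$ is $95/97$. The triangle inequality for standard deviations now yields

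$$46\le\operatorname{Var}_\rho[\hat h]\le141\qquad\text{for every state }\rho.$$

The corresponding upper bound in Ref. [5] is 6542. For a root-mean-square error of $0.1$, the sample mean thus needs between 4,600 and 14,100 shots, compared with a budget of about $6.5\times10^5$. The gap widens with system size: for fixed $t$ and $V\ne0$, the variance is $\Theta(n)$ in every state, whereas the operator-norm bound is of order $n^2$.

For a Hamiltonian this sparse, one could also estimate Eq. (1) term by term. The calculation above uses only sums of squared coefficients, so it applies equally to dense molecular Hamiltonians.

## V. Discussion

For homogeneous observables of fixed degree, the unknown state changes the cost of matchgate shadows only by a small constant factor at large $n$. Equivalently, the covariance matrix of the $\binom{2n}{2k}$ monomial estimators has condition number at most $(1+\mathcal O(k/n))\Lambda_{n,k}$ in every state, for $k\le n/4$.

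Our results also limit what other post-processing of the same data can achieve. An unbiased single-shot estimator differs from $\hat o$ by a function of $(U,z)$ that is orthogonal to every $\langle z|U\rho U^\dagger|z\rangle$, and hence to $\hat o$. For traceless $O$, its variance in the maximally mixed state is therefore at least $\|O\|_{\rm av}^2$. This is the familiar optimality of the canonical dual frame [15]. So no such estimator improves the worst-case variance on $\mathcal L_{2k}$ by more than a factor $R_{n,k}$.

Two questions remain open. First, the bounds of Theorem 2 can differ by up to a logarithmic factor when $x$ grows more slowly than every power of $n$. We expect the lower bound to be the correct order. Second, our proof that $R_{n,k}=\Lambda_{n,k}$ gives no explicit threshold in $n$. Some threshold is needed, since $R_{n,n/2}\asymp\sqrt n$.

## Appendix A: Combinatorics of the Johnson scheme

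Fix $1\le k\le n/2$. Throughout the appendices we write

$$N=2n,\quad m=n-k,\quad\mu=n-2k,\quad x=\frac n{\mu+1},\quad\Lambda=\Lambda_{n,k},\quad b_j=(2k-j)(2m-j).$$

**Standard facts.** We identify a function $f$ on $\{0,\dots,2k\}$ with the matrix $f(|S\setminus T|)$ indexed by the $2k$-subsets of $[N]$. The identity matrix corresponds to $\delta$, the indicator of $0$. We call $f$ *even* or *odd* if it is supported on even or odd distances.

These matrices have common spectral projectors $E_0,\dots,E_{2k}$ [13]. The projector $E_j$ is onto the irreducible representation of the symmetric group of shape $(N-j,j)$, and $E_0$ projects onto the constants. The eigenvalues of $f$ are

$$\hat f(j)=\sum_df(d)P_d(j),\qquad P_d(j)=\sum_t(-1)^t\binom jt\binom{2k-j}{d-t}\binom{2m-j}{d-t}.\tag{A1}$$

The normalised trace inner product is

$$\langle f,g\rangle=\sum_dv_df(d)g(d)=\sum_j\nu_j\hat f(j)\hat g(j),\qquad v_d=\binom{2k}d\binom{2m}d,\quad\nu_j=\frac{N-2j+1}{N-j+1}\frac{\binom Nj}{\binom N{2k}}.$$

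Let $A$ be matrix multiplication by the indicator of distance one, and let $(Df)(d)=d\,f(d)$. Both operators are self-adjoint. We have

$$(Af)(d)=b_df(d+1)+d(N-2d)f(d)+d^2f(d-1),\qquad\widehat{Af}(j)=\theta_j\hat f(j),$$

where $\theta_j=b_j-j$. In particular, $\theta_j-\theta_{j+1}=N-2j$ and $\theta_{2k}=-2k$. Next, set

$$\alpha_j=\frac{(N+1-j)\,b_j}{N+1-2j},\qquad\beta_j=\frac{j\,b_{j-1}}{N+1-2j},\qquad\kappa_j^+=\frac{\alpha_j}{N-2j},\qquad\kappa_j^-=\frac{\beta_j}{N-2j+2}.$$

These are positive, except that $\beta_0=\kappa_0^-=0$ and $\alpha_{2k}=\kappa_{2k}^+=0$. Direct calculation gives $\alpha_j-\beta_j=\theta_j$.

The ratio $P_d(j)/v_d$ is the Hahn polynomial $Q_j(d;-2m-1,-2k-1,2k)$. Its three-term recurrence [14, Sec. 9.5] says that

$$\widehat{Df}(j)=\kappa_j^+\big[\hat f(j)-\hat f(j+1)\big]+\kappa_j^-\big[\hat f(j)-\hat f(j-1)\big].\tag{A2}$$

**The commutator.** For $C=AD-DA$, the formulas above give

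$$(Cf)(d)=b_df(d+1)-d^2f(d-1),\qquad\widehat{Cf}(j)=\beta_j\hat f(j-1)-\alpha_j\hat f(j+1).\tag{A3}$$

The kernel $q=p/a_{n,k}$ is the even function with $q(2r)=\binom kr\binom mr/v_{2r}$, so $\langle q,q\rangle=\Lambda$. For odd $d$ it satisfies $q(d+1)/q(d-1)=d^2/b_d$, which means that $Cq=0$.

Any solution of $Cf=0$ is determined by $f(0)$, so $q$ spans the kernel of $C$. Since $C$ is antisymmetric, its range is $q^\perp$. It also exchanges even and odd functions. Therefore:

$$\text{if }f\text{ is even and }\langle f,q\rangle=0,\text{ then }f=Cg\text{ for some odd }g.\tag{A4}$$

**The spectrum of $q$.** Vandermonde's identity gives $\hat q(0)=\binom nk$. By the second half of Eq. (A3), $\hat q(j)=0$ for odd $j$, and $\lambda_s:=\hat q(2s)$ satisfies

$$\alpha_{2s+1}\lambda_{s+1}=\beta_{2s+1}\lambda_s,\qquad\text{so that}\qquad\lambda_s=\frac{\binom nk}{\binom ns}\,\frac{u_s\,u_{k-s}\,u_{m-s}}{u_k\,u_m}.\tag{A5}$$

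In particular, $\lambda_k=u_\mu/u_m\ge1$ and $\lambda_k\asymp\sqrt x$.

Put $\pi_s=\nu_{2s}\lambda_s$ and $w_s=\pi_s\lambda_s$. Then $\sum_s\pi_s=\langle q,\delta\rangle=1$ and $\sum_sw_s=\Lambda$. The identity $\binom{2n}{2s}=\binom ns^2u_n/(u_su_{n-s})$ gives

$$w_s=\frac{N-4s+1}{N-2s+1}\,\frac{u_s\,u_{k-s}^2\,u_{m-s}^2}{u_{n-s}\,u_k\,u_m}\asymp\frac1{k-s+1}\sqrt{\frac k{s+1}},\tag{A6}$$

where we used $N-4s+1\asymp m-s+1$. Summing over $s$ gives $\Lambda\asymp\log(k+1)$. We will also need

$$\frac1{\pi_k}=\frac{(2m+1)u_m}{(2\mu+1)u_\mu}=\prod_{t=\mu+1}^m\frac{2t+1}{2t}\le\prod_{t=\mu+1}^m\sqrt{\frac{2t+1}{2t-1}}=\sqrt{\frac{2m+1}{2\mu+1}}.\tag{A7}$$

Finally, Eq. (2) tends to $\sum_ru_r^2u_{k-r}/u_k$ as $n\to\infty$. For $1\le r\le k/2$ the summand is $\frac1{\pi r}+\mathcal O(r^{-2}+k^{-1})$, and the other terms sum to $\mathcal O(1)$. The limit is therefore $\frac1\pi\log k+\mathcal O(1)$.

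**Admissible distributions.** Call a real matrix $X$ *admissible* if it is positive semidefinite, has trace one and vanishes at odd distances. We also call the probability distribution $y_j=\operatorname{Tr}(E_jX)$ admissible. It satisfies

$$\sum_jy_j\,\hat g(j)=\operatorname{Tr}(gX)=0\qquad\text{for every odd }g.\tag{A8}$$

For example, $X=q/\binom N{2k}$ is admissible, with $y_{2s}=\pi_s$ and $y_j=0$ for odd $j$.

Now let $O\in\mathcal L_{2k}$ have $\sum_Sc_S^2=1$, and put $X_{S,T}=c_Sc_T\operatorname{Re}\operatorname{Tr}(\rho\Gamma_S\Gamma_T)$. This is the real part of a Gram matrix, and monomials at odd distance anticommute. Hence $X$ is admissible, and Eq. (1) becomes

$$\frac{\mathbb E_\rho[\hat o^2]}{\|O\|_{\rm av}^2}=\operatorname{Tr}(qX)=\sum_{s=0}^k\lambda_sy_{2s}.\tag{A9}$$

## Appendix B: Proofs of the main results

We start with a criterion for the odd-indexed eigenvalues of a matrix to be nonnegative.

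**Lemma 1.** *Let $f$ be any function, and put $z_s=-\widehat{Cf}(2s)$ for $0\le s\le k$. Suppose that for some $s_0$ we have $z_s\ge0$ when $s<s_0$, and $z_s\le0$ when $s\ge s_0$. Then $\hat f(j)\ge0$ for every odd $j$.*

*Proof.* By Eq. (A3),

$$\alpha_{2s}\hat f(2s+1)=\beta_{2s}\hat f(2s-1)+z_s.\tag{B1}$$

Since $\beta_0=0$, upward induction covers the odd $j<2s_0$. Since $\alpha_{2k}=0$, downward induction covers the odd $j\ge2s_0-1$. ∎

Define $F_0,\dots,F_k$ by $F_0=0$ and $\alpha_{2s+1}F_{s+1}=\beta_{2s+1}F_s+1$. Let $\eta=\sum_s\pi_sF_s$.

**Lemma 2.** *Every admissible $y$ satisfies*

$$\sum_s\lambda_sy_{2s}\le\frac{\Lambda F_k}\eta\le\Lambda\sqrt{\frac{2m+1}{2\mu+1}}.$$

*Proof.* By Eq. (A4), there is an odd $g$ with $Cg=\Lambda\delta-q$. Set $B=g+\Lambda F_k\delta$. We will show that $\hat B(j)\ge\eta\,\hat q(j)$ for all $j$. Averaging this against $y$ and using Eq. (A8) gives the first inequality. The second follows from $\eta\ge\pi_kF_k$ and Eq. (A7).

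*The sequence $F$ is increasing.* Its recurrence can be written in either of the forms

$$\alpha_{2s+1}(F_{s+1}-F_s)=1-\theta_{2s+1}F_s,\qquad\beta_{2s+1}(F_{s+1}-F_s)=1-\theta_{2s+1}F_{s+1}.$$

Clearly $F_1>F_0$. If $F_{s+1}>F_s$, the second form gives $\theta_{2s+1}F_{s+1}<1$. Since $\theta$ is decreasing, $\theta_{2s+3}F_{s+1}<1$ as well. The first form then gives $F_{s+2}>F_{s+1}$.

*Even $j$.* For every $s<k$ we have $\widehat{Cg}(2s+1)=\Lambda$. By Eq. (A3), the sequence $\hat g(2s)+\Lambda F_s$ therefore obeys the recurrence in Eq. (A5), and so is a multiple of $\lambda_s$. Because $\sum_s\pi_s\hat g(2s)=\langle g,q\rangle=0$, the multiple is $\eta$. Hence

$$\hat B(2s)=\eta\lambda_s+\Lambda(F_k-F_s)\ge\eta\lambda_s.$$

*Odd $j$.* We apply Lemma 1 to $B$. Since $\widehat{C\delta}(j)=-\theta_j$, the relevant sequence is

$$z_s=\lambda_s-\Lambda+\Lambda F_k\theta_{2s}.$$

We first show that $z_k\le0$. We have

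$$\alpha_{2s+1}(1+2kF_{s+1})=\beta_{2s+1}(1+2kF_s)+(\theta_{2s+1}+2k),$$

and the last bracket is nonnegative. Thus $(1+2kF_s)/\lambda_s$ is nondecreasing, and

$$\frac{\lambda_k}{1+2kF_k}\le\min_s\lambda_s\le\sum_s\pi_s\lambda_s=\Lambda.$$

This is the inequality $z_k\le0$.

Next, Eq. (A5) gives, for $s<k$,

$$\frac{z_{s+1}-z_s}{N-4s-1}=\frac{\lambda_s}{N-2s}\left(\frac{2s+1}{b_{2s+1}}-1\right)-2\Lambda F_k.$$

Suppose the right side is positive at some $s$. Then the bracket is positive, so $\theta_{2s+1}<0$ and $\lambda_{s+1}>\lambda_s$. The bracket and $1/(N-2s)$ also increase with $s$, so the right side is positive at $s+1$ too. Thus $z$ is first nonincreasing and then increasing, where either part may be empty. Since $z_k\le0$, the hypothesis of Lemma 1 holds. ∎

**Two examples.** Let $e_k$ be the sum of all weight-$k$ products of the $Z_j$, rescaled so that $\|e_k\|_{\rm av}=1$. Take $\rho$ to be the vacuum and $k,l\le n/2$. Group the terms of Eq. (1) by the number $s$ of modes shared by the two products. Using $(2r-1)!!=2^rr!\,u_r$, we obtain

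$$G^{(n)}_{kl}:=\mathbb E_\rho[\hat e_k\hat e_l]=\sum_{s=0}^{\min(k,l)}\frac{u_s\,u_{k-s}\,u_{l-s}\,u_{n-k-l+s}}{\sqrt{u_k\,u_l\,u_{n-k}\,u_{n-l}}}.\tag{B2}$$

In particular, $R_{n,k}\ge G_{kk}^{(n)}=\Lambda$.

For the second example, keep the vacuum and take $O=\prod_{j=1}^{2k}(\gamma_{2j-1}-\mathrm i\gamma_{2j})+\text{h.c.}$ The operators $\gamma_{2j-1}$ and $-\mathrm i\gamma_{2j}$ agree when mode $j$ is empty. Hence all terms of the expanded product send the vacuum to the same vector.

Adding the conjugate retains the terms in which the number of even indices has one fixed parity. All nonzero entries of $X$ are therefore equal. For even $d$, each retained set has $\binom{2k}d$ retained sets at distance $d$. Since $P_d(2k)=(-1)^d\binom{2k}d$, we get

$$R_{n,k}\ge\sum_d\binom{2k}dq(d)=\lambda_k\asymp\sqrt x.\tag{B3}$$

**Proof of Theorem 1.** The upper bound follows from Eq. (A9) and Lemma 2, and we have just seen that $R_{n,k}\ge\Lambda$.

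*The lower bound.* Normalise $\sum_Sc_S^2=1$. Then $y_0=\operatorname{Tr}(\rho O^2)/\binom N{2k}$. The term $s=0$ of Eq. (A9) therefore contributes $\operatorname{Tr}(\rho O^2)\ge(\mathbb E_\rho\hat o)^2$ to the second moment. Consequently

$$\operatorname{Var}_\rho[\hat o]\ge\lambda_ky_{2k}\|O\|_{\rm av}^2\ge y_{2k}\|O\|_{\rm av}^2.$$

Eq. (A8), applied to the indicator of distance one, gives $\sum_jy_j(\theta_j+2k)=2k$. The quantity $\theta_j+2k$ vanishes at $j=2k$ and is otherwise at least $2\mu+2$. Hence $y_{2k}\ge1-k/(\mu+1)$, as claimed.

*Equality for large $n$.* We rescale the linear constraints, in the spirit of Ref. [12]. Fix $k$ and let $n\to\infty$. By Eq. (A1),

$$P_d(2k-l)\sim\binom ld\frac{N^d}{d!}\quad(l\ge d),\qquad P_d(2k-l)\sim(-1)^{d-l}\binom{2k-l}{d-l}\frac{N^l}{l!}\quad(l<d).$$

Put $Y_l=N^{\lceil l/2\rceil}y_{2k-l}$. An admissible $y$ satisfies $\sum_jy_j=1$ and

$$(2i-1)!\,N^{1-i}\sum_jy_jP_{2i-1}(j)=0,\qquad1\le i\le k.$$

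Written in the variables $Y_l$, the coefficients of these $k+1$ equations converge to those of

$$Y_0=1,\qquad2i\,Y_{2i}=(2i-1)(2k-2i+2)\,Y_{2i-2}-Y_{2i-1}.$$

The limiting system is triangular and invertible in the even variables. In its solution, the coefficient of $Y_{2t-1}$ in $Y_{2i}$ is negative for $t\le i$ and zero otherwise.

For large $n$, the original system can therefore also be solved for the even variables, with convergent coefficients. Its solution with vanishing odd variables is $y_{2s}=\pi_s$. Moreover, $\lambda_{k-i}N^{-i}$ has a positive limit by Eq. (A5). It follows that

$$\lambda_sy_{2s}=w_s-\sum_{t=1}^k\tau_{s,t}(n)\,Y_{2t-1},$$

where each $\tau_{s,t}(n)$ has a nonnegative limit, and this limit is positive for $s=0$. For large $n$, the sums $\sum_s\tau_{s,t}(n)$ are thus bounded below by a positive constant. Since $Y_{2t-1}\ge0$, summing over $s$ gives $\sum_s\lambda_sy_{2s}\le\Lambda$. ∎

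The last sum is nonnegative, so the same argument shows that the $Y_{2t-1}$ stay bounded. By Eq. (A6), for fixed $k$ and uniformly over admissible $y$,

$$\lambda_sy_{2s}\le\frac{u_s\,u_{k-s}^2}{u_k}+o(1)\qquad(n\to\infty).\tag{B4}$$

**Proof of Theorem 2.** The lower bound follows from Eqs. (B2) and (B3). For $x<100$, the upper bound follows from Theorem 1.

Let $x\ge100$ and $I=\lfloor\sqrt x\rfloor$. Then $k\asymp n$ and $2I\le k/2$. For $1\le i\le2I$ we have $i(i+\mu)\le6n$, and so

$$1\le\frac{\binom nk}{\binom n{k-i}}=\prod_{t=1}^i\left(1+\frac{\mu+2t-1}{k-t+1}\right)\le e^{2i(i+\mu)/k}\lesssim1.$$

For $s=k-i$, this gives $\lambda_s\asymp\sqrt{n/(i(i+\mu))}$. We also have $\beta_{2s+1}\asymp ni$. The sequence $\phi_s=F_s/\lambda_s$ is nonnegative and increasing, and in this range its increments are

$$\phi_{s+1}-\phi_s=\frac1{\beta_{2s+1}\lambda_s}\asymp n^{-3/2}\sqrt{\frac{i+\mu}i}.$$

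The sums of these increments over $1\le i\le I$ and over $I<i\le2I$ are both of order $n^{-3/2}\sqrt{I(I+\mu)}$. Hence $\phi_k\lesssim\phi_{k-I}$. By Eq. (A6),

$$\eta=\sum_sw_s\phi_s\gtrsim\phi_k\sum_{i=0}^I\frac1{i+1}\gtrsim\phi_k\log(2x).$$

Lemma 2 now gives $R_{n,k}\le\Lambda\lambda_k\phi_k/\eta\lesssim\sqrt x\,\log(k+1)/\log(2x)$. ∎

Theorem 3 needs a weighted version of Lemma 2 with no logarithm. We prove it in Appendix C.

**Lemma 3.** *For $1\le k\le n/2$, every admissible $y$ satisfies*

$$\sum_{s=0}^k\left(\frac{k-s+1}{k+1}\right)^{1/4}\lambda_sy_{2s}\lesssim x^{2/3}.$$

**Proof of Theorem 3.** First let $K\le n/2$. Take $O=\sum_{k=1}^KO_{2k}$ and put $\sigma_k=\|O_{2k}\|_{\rm av}$. Matrices are now indexed by all sets of sizes $2,4,\dots,2K$.

The matrix $\tilde p_{S,T}=p_{S,T}/\sqrt{a_Sa_T}$ is positive semidefinite, since $p$ is a second-moment matrix of indicator variables. It commutes with permutations of $[N]$. It therefore commutes with the isotypic projectors $\mathsf E_j$ of shape $(N-j,j)$, which are the direct sums of the $E_j$ over the set sizes.

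Factor the positive semidefinite matrix $c_Sc_T\operatorname{Re}\operatorname{Tr}(\rho\Gamma_S\Gamma_T)/\sqrt{a_Sa_T}$ as $WW^{\mathsf T}$. Write $W=\sum_kW_k$, where $W_k$ retains the rows with $|S|=2k$. Eq. (1) and the triangle inequality for the Frobenius norm give

$$\mathbb E_\rho[\hat o^2]=\sum_j\Big\|\sum_k(\tilde p\,\mathsf E_j)^{1/2}W_k\Big\|_2^2\le\sum_{s=0}^K\Bigg(\sum_{k=\max(s,1)}^K\sigma_k\sqrt{\lambda_s^{(k)}y_{2s}^{(k)}}\Bigg)^2.\tag{B5}$$

Here $\lambda^{(k)}$ and $y^{(k)}$ are the eigenvalues and the admissible distribution belonging to $O_{2k}$.

*Upper bound.* Write $x_k=n/(n-2k+1)$, and apply Cauchy–Schwarz to each inner sum with the weights

$$\omega_{k,s}=x_k^{2/3}\left(\frac{k+1}{k-s+1}\right)^{1/4}.$$

Lemma 3 gives $\mathbb E_\rho[\hat o^2]\lesssim\|O\|_{\rm av}^2\max_s\sum_k\omega_{k,s}$. Since $n\ge2K$, we have $x_k\le2(K+1)/(K-k+1)$. Using $a^{2/3}b^{1/4}\le a^{11/12}+b^{11/12}$, we conclude that

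$$\sum_k\omega_{k,s}\lesssim\sum_{t=1}^{K+1}\left(\frac{K+1}t\right)^{11/12}\lesssim K.$$

*Lower bound.* Linear combinations of the $e_k$ show that $R_{n,\le K}$ is at least the largest eigenvalue of $(G^{(n)}_{kl})_{k,l=1}^K$. For $K/2\le k,l\le K$, Eq. (B2) has at least $K/2$ terms, each $\gtrsim1/K$. All entries of this principal submatrix are therefore $\gtrsim1$, and $R_{n,\le K}\gtrsim K$.

*The limit.* Fix $K$. Eqs. (B4) and (B5) bound the second moment by $\sum_{k,l}G_{kl}\sigma_k\sigma_l+o(1)\|O\|_{\rm av}^2$. The convergence $G^{(n)}\to G$ supplies the matching lower bound.

*The range $K>n/2$.* The lower bound follows because $R_{n,\le K}$ is at least one and nondecreasing in $K$. For the upper bound, write $O=O'+\Pi O''+c\,\Pi$, where $O'$ and $O''$ are traceless and of degree at most $n$. Each state $U^\dagger|z\rangle$ has definite parity, and $a_{n,k}=a_{n,n-k}$. Multiplication by $\Pi$ therefore changes each estimate at most by a sign, and preserves both norms. The triangle inequality gives $\|O\|_{\rm sh}^2\lesssim n\|O\|_{\rm av}^2$. ∎

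## Appendix C: The weighted estimate

**Proof of Lemma 3.** Write $i=k-s$ and $\ell=\log(2x)$. By Lemma 2, the unweighted sum is $\lesssim\sqrt x\log(k+1)$. We may therefore assume that $k$ exceeds a large absolute constant and that $x\le\log^6k$. Then $\mu\ge1$ and $\ell\lesssim\log\log k$.

By the same bound, the terms with $i<k/\log^4k$ contribute $\lesssim\sqrt x$. We treat the remaining terms with a second odd function.

*Step 1: the odd function.* Let $\bar d=\langle q,Dq\rangle/\Lambda$. Inserting a factor $2r$ in Eq. (2) gives

$$\Lambda\bar d\lesssim\sqrt{kn}\sum_{i=0}^k\frac1{\sqrt{(i+1)(i+\mu+1)}}\lesssim k\ell.\tag{C1}$$

For the last step, use $\mu\ge n/2$ if $k\le n/4$, and otherwise split the sum at $i=\mu$. By Eq. (A4), there is an odd $g$ with $Cg=(\bar d-D)q$.

*Step 2: its even-indexed eigenvalues.* Eqs. (A2) and (A5) give

$$\widehat{Cg}(2s+1)=\beta_{2s+1}\lambda_s\left(\frac1{N-4s}+\frac1{N-4s-2}\right).$$

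Solving the recurrence (A3), and fixing the free constant by $\langle g,q\rangle=0$, we find

$$\hat g(2s)=\lambda_s(\xi_s-\bar\xi),\qquad\xi_s=\frac12\sum_{t=1}^{2i}\frac1{\mu+t},\qquad\bar\xi=\frac1\Lambda\sum_sw_s\xi_s.$$

Here $i/n\le\xi_s\lesssim\min\{i/(\mu+1),\ell\}$. Together with Eq. (A6), this implies

$$\Lambda\bar\xi\lesssim k\ell^2/n.\tag{C2}$$

Indeed, for $k\le n/4$ it suffices to use $\xi_s\lesssim i/n$. For $k>n/4$, the ranges $i\le\min(\mu,k/2)$, $\mu<i\le k/2$ and $i>k/2$ contribute $\mathcal O(1)$, $\mathcal O(\ell^2)$ and $\mathcal O(\ell)$ respectively.

*Step 3: its odd-indexed eigenvalues.* In the notation of Lemma 1, we have $z_s=(\kappa_{2s}-\bar d)\lambda_s$, where

$$\kappa_j:=\kappa_j^++\kappa_j^-=\frac n2-\frac{\mu^2(n+1)}{2(n-j)(n-j+1)}.$$

This decreases with $j$. Lemma 1 therefore shows that $\zeta_s:=\hat g(2s+1)/\lambda_s$ is nonnegative for $0\le s<k$.

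Dividing Eq. (B1) by $\alpha_{2s}\lambda_s$ gives

$$\zeta_s=\frac{\beta_{2s}/\alpha_{2s}}{\beta_{2s-1}/\alpha_{2s-1}}\,\zeta_{s-1}+\frac{\kappa_{2s}-\bar d}{\alpha_{2s}},$$

with the first term absent at $s=0$. The coefficient of $\zeta_{s-1}$ is at least one, because $\beta_j/\alpha_j=\frac j{N+1-j}\cdot\frac{b_{j-1}}{b_j}$ increases with $j$. Also $\kappa_{2s}/\alpha_{2s}\ge1/N$ and $\alpha_{2s}\asymp ni$. Summing, we obtain

$$\zeta_s\ge\frac{s+1}N-\mathcal O\!\left(\frac{\bar d}n\log\frac{ek}i\right).$$

Let $\mathcal J$ be the set of $s$ with $k/\log^4k\le i\le k/2$. By Eq. (C1), the error term on $\mathcal J$ is $\lesssim(k/n)(\log\log k)^2/\log k$. Since $k$ is large, $\zeta_s\gtrsim k/n$ for all $s\in\mathcal J$.

Now apply Eq. (A8) to $g$. With Lemma 2 and Eq. (C2), it gives

$$\sum_{s<k}\lambda_s\big(\xi_sy_{2s}+\zeta_sy_{2s+1}\big)=\bar\xi\sum_{s\le k}\lambda_sy_{2s}\lesssim\frac kn\sqrt x\,\ell^2.$$

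Every term on the left is nonnegative. Hence every admissible $y$ satisfies

$$\sum_{s<k/2}\lambda_sy_{2s}+\sum_{s\in\mathcal J}\lambda_sy_{2s+1}\lesssim\sqrt x\,\ell^2.\tag{C3}$$

The first sum takes care of the terms with $i>k/2$. It remains to pass from $y_{2s+1}$ to $y_{2s}$ for $s\in\mathcal J$.

*Step 4: moving mass to odd indices.* For $t\ge0$, put $X^{(t)}_{S,T}=e^{-t|S\setminus T|}X_{S,T}$. The matrix $e^{-t|S\setminus T|}$ is a principal submatrix of

$$\begin{pmatrix}1&e^{-t/2}\\e^{-t/2}&1\end{pmatrix}^{\otimes N},$$

so $X^{(t)}$ is admissible by the Schur product theorem. Let $y(t)$ be its distribution.

We have $\operatorname{Tr}(fX^{(t)})=\operatorname{Tr}((e^{-tD}f)X)$ for every $f$. By Eq. (A2), $y(t)$ is therefore the law at time $t$ of the Markov chain that starts from $y$ and jumps from $j$ to $j\pm1$ at rate $\kappa_j^\pm$. With $l=2k-j\ge1$, these rates satisfy

$$\kappa_j^-\lesssim\kappa_j^+\asymp\frac{nl}{l+\mu}.$$

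Fix a power of two $I$, and choose $t=(I+\mu)/(nI)$. If $I\le i<2I$, the chain moves from $2s$ to $2s+1$ in time $t$ with probability at least

$$t\,\kappa_{2s}^+\,e^{-t(\kappa_{2s}+\kappa_{2s+1})}\gtrsim1.$$

Thus $y_{2s+1}(t)\gtrsim y_{2s}$ throughout this block. Applying Eq. (C3) to $y(t)$ gives

$$\sum_{s\in\mathcal J,\ I\le i<2I}\lambda_sy_{2s}\lesssim\sqrt x\,\ell^2.$$

On this block, the weight in the lemma is $\lesssim(I/k)^{1/4}$. These weights have a bounded sum over the powers of two $I\le k$. The whole weighted sum is therefore $\lesssim\sqrt x\log^2(2x)\lesssim x^{2/3}$. ∎
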